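# Threshold Computation from Gaussian Databases at Vanishing Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider databases that each hold a public and a private Gaussian attribute, and a user with Gaussian side information. When the user estimates the sum of a public attribute and the side information, a small leakage rate $L$ is known to buy a reduction in mean squared error of order $L$. We ask what happens when the user only wants to know whether the sum exceeds a threshold. We treat a single database with correlated side information, and several databases that are independent of one another and of the side information. In both cases, with unlimited communication, the largest reduction is asymptotic to $\pi^2J\beta/(3\ln(1/L))$ as $L\to0$, where $J$ and $\beta$ are explicit. A formula of the same kind holds for every positive integer power of the ramp function. For the threshold, we also determine the reduction at every leakage rate $L$ and common communication rate $R$, up to constant factors that depend on the source and the threshold. For $R\le1$ it has order $R/\ln(2+R/L)$, so communication and privacy conflict, which they do not for the sum.

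## I. Introduction

A database that answers queries about public attributes also discloses something about the private attributes correlated with them. Yachongka and Chou [1] study this problem when the encoders see only the public attributes and the decoder wants a function of these and of its side information.

For Gaussian sources, they solve two single-database setups in which the target is a multiple of $X+Y$, where $X$ is the public attribute and $Y$ is the side information. Call the reduction in mean squared error, relative to using $Y$ alone, the *gain*. By [1, Ths. 3 and 4], the gain at communication rate $R$ and leakage rate $L$ has order $\min\{R,L,1\}$, and one Gaussian test channel minimizes both rates. Other targets are left for future work.

In this paper, we keep the sum but ask only whether it exceeds a threshold. How much must be leaked to obtain a small gain $\Delta$ for this query? Gaussian test channels leak at least a constant multiple of $\Delta$. We show that the least leakage is $\exp(-(C+o(1))/\Delta)$, and we find $C$. The reason for the difference is that a threshold is sensitive to the fine digits of $X$, which are almost independent of the private attribute.

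### A. Related Work

*1) Source Coding and Computation with Privacy Constraints:* The model goes back to [2], [3], and distributed versions for discrete sources appear in [4], [5]. The Gaussian results in [1], [3] concern linear targets.

*2) Perfect and Almost Perfect Privacy:* For finite alphabets, disclosure at zero leakage is governed by the smallest singular value of a conditional expectation operator [6]. For a correlated Gaussian pair, an encoder that sees only the public attribute can disclose nothing at zero leakage [7]. Small leakage is studied in [8] for additive Gaussian filters.

*3) Most Related Literature:* Logarithmic stability is familiar from Gaussian deconvolution [9]. Calmon, Polyanskiy, and Wu [10] use the inequalities of Esseen and Talagrand to bound the Kolmogorov distance before noise is added. Applied to each posterior, their argument bounds the gain for a threshold by $O(1/\ln(1/L))$, and we use it in Appendix D. It does not give the constant, the dependence on $R$, or a scheme.

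Three other ideas are borrowed. Reduction modulo a lattice hides a shift of a Gaussian variable [11]. Encoders can align their responses so that the decoder only has to add them [12]. Finally, a sum over pairs can be bounded through positivity and a band-limited function, as in [13]. The extremal majorants that we need are known [14], [15], and we include a short construction.

### B. Main Challenges and Contributions

*1) Main Challenges:* The first difficulty is to find the leakage cost of revealing one frequency of $X$. A periodic response gives one exponent, direct deconvolution gives another, and the truth lies strictly between them. We obtain it by diagonalizing the conditional expectation operator with Lebesgue measure on its input, which suits bounded transition probabilities. The second difficulty is that the leakage gives no useful control of high frequencies. We bound their contribution using only the nonnegativity of the posterior.

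*2) Main Contributions:* All results concern jointly Gaussian sources and quadratic distortion.

- For a single database (DB) with unlimited communication, we find the exact asymptotics of the gain as $L\to0$, for the threshold and for all positive integer powers of the ramp.
- For the threshold, we determine the gain at all $R,L>0$ up to constant factors.
- We extend both results to DBs that are independent of one another and of the side information. For $\kappa$ identically distributed DBs, separate encoding divides the asymptotic leakage exponent by exactly $\kappa$.

Section II states the problem. Sections III and IV treat a single DB and distributed DBs, and Section V concludes. The proofs of the theorems are in the appendices.

## II. Problem Statement

*Notation:* Information is measured in nats. We write $\mathrm i=\sqrt{-1}$ and $\hat g(\xi)=\int e^{\mathrm i\xi x}g(x)\,dx$, and likewise for measures. The Riemann zeta function is $\zeta$. Positive constants $c,C$ may change between lines. They may depend on the source, the target, and parameters declared fixed, but not on the scheme, $R$, $L$, or the frequency $\omega$. A quantity is $O(\omega^{-\infty})$ if it is $O(\omega^{-m})$ for every $m$ as $\omega\to\infty$, with the same uniformity.

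DB $i\in[1:\kappa]$ holds a public attribute $X_i$ and a private attribute $S_i$, and the decoder holds $Y$. These real variables are centered and jointly Gaussian with a nonsingular covariance matrix. Records are i.i.d. Put $S=(S_i)_i$ and $Z=\sum_iX_i$. For $\theta\in\mathbb R$ and an integer $r\ge0$, the target is

$$F=f_r(Z+Y-\theta),\qquad f_r(x)=\frac{x^r}{r!}\,\mathbf 1\{x>0\}.$$

Thus $f_0$ is the threshold and $f_1$ is the ramp.

**Definition 1.** In a scheme of blocklength $n$, encoder $i$ maps $X_i^n$ and independent local randomness to a response $M_i$ in a finite set $\mathcal M_i$. The decoder maps $M=(M_i)_i$ and $Y^n$ to an estimate $\hat F^n\in\mathbb R^n$.

**Definition 2.** A triple $(R,L,D)$ is achievable if, for every $\delta>0$ and all large $n$, some scheme satisfies

$$\max_i\ln|\mathcal M_i|\le n(R+\delta),\qquad I(S^n;M|Y^n)\le n(L+\delta),\qquad \frac1n\sum_{t=1}^n\mathbb E(F_t-\hat F_t)^2\le D+\delta .$$

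Let $D_0=\mathbb E\,\mathrm{Var}[F|Y]$. The gain $\Delta(R,L)$ is the supremum of $D_0-D$ over all $D$ for which $(R,L,D)$ is achievable. We set $\Delta(\infty,L)=\sup_R\Delta(R,L)$.

Our results involve the following quantities:

$$\sigma_i^2=\mathrm{Var}[X_i],\qquad \varrho_i=1-\frac{\mathrm{Var}[X_i|S_i,Y]}{\sigma_i^2},\qquad \beta_i=\frac{\sigma_i^2}{2}\sqrt{1-\varrho_i^2}\;\operatorname{arcosh}\frac1{\varrho_i},$$

$$\beta=\min_i\beta_i,\qquad J=\mathbb E\big[p_{Z|Y}(\theta-Y|Y)^2\big].$$

## III. Single Database

We omit the index $i$ in this section.

**Setup 1.** Let $\kappa=1$ and $I(X;S|Y)>0$.

No Markov chain is assumed, so both Gaussian source models of [1] are included.

### A. Unlimited Communication

**Theorem 1 (High-privacy limit).** In Setup 1, for every $\theta\in\mathbb R$ and integer $r\ge0$,

$$\lim_{L\downarrow0}\Big(\ln\frac1L\Big)^{r+1}\Delta(\infty,L)=2\zeta(2r+2)\,J\,\beta^{r+1}.\tag{1}$$

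Any fixed fraction less than one of this limit is attained by symbol-by-symbol encoding into a finite alphabet that does not depend on $L$.

*Proof:* The encoder sends a randomized quantization of $X$ modulo $2\pi/\omega$, with its low Hermite components removed. The converse shows that the posterior nearly agrees with the prior at frequencies below $\sqrt{\ln(1/L)/\beta}$, and then applies a band-limited majorant. See Appendices B and C. ∎

Equivalently, the least leakage $L^*(\Delta)$ that allows gain $\Delta$ satisfies

$$\ln\frac1{L^*(\Delta)}\sim\beta\Big(\frac{2\zeta(2r+2)J}{\Delta}\Big)^{1/(r+1)},\qquad\Delta\downarrow0.\tag{2}$$

For comparison, when $r=0$, Pinsker's inequality bounds the gain of a test channel $U$ by $\frac12I(X;U|Y)$. For Gaussian test channels this is $O(L)$ as $L\to0$.

**Example 1.** Replace $Y$ by $-Y$ and take $\theta=0$. The comparison $\mathbf 1\{X>Y\}$ has gain asymptotic to $\frac{\pi^2}{3}J\beta/\ln(1/L)$. The maximum $\max\{X,Y\}=Y+f_1(X-Y)$ has gain asymptotic to $\frac{\pi^4}{45}J\beta^2/\ln^2(1/L)$. In both formulas, $J=\mathbb E[p_{X|Y}(Y|Y)^2]$.

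**Example 2.** Take the numerical source of [1]: $X$ has variance $4$, and $S$ and $Y$ are obtained by adding independent noises of variances $1$ and $2$. For $F=\mathbf 1\{X+Y>0\}$, we get $\varrho=6/7$, $\beta\approx0.5868$, and $J=3/(8\pi\sqrt{26})$. The limit in (1) is approximately $0.0452$.

### B. Limited Communication

**Theorem 2 (Gain at all rates).** In Setup 1 with $r=0$, there are $c,C>0$, depending only on the source and $\theta$, such that for all $R,L>0$,

$$\frac{c\,\bar R}{\ln(2+\bar R/L)}\le\Delta(R,L)\le\frac{C\,\bar R}{\ln(2+\bar R/L)},\qquad \bar R=\min\{R,1\}.\tag{3}$$

*Proof:* Achievability follows from Theorem 1 by time-sharing. In the converse, the leakage controls the low frequencies and the communication rate controls the high ones. See Appendix D. ∎

By (3), a small gain $\Delta$ can be obtained at a communication rate of order $\Delta$, but every such scheme leaks at least order $\Delta$. Leakage that is exponentially small in $1/\Delta$ requires a rate bounded away from zero. Hence the two rates cannot be minimized together.

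## IV. Distributed Databases

We adopt the independence condition of [1, Th. 10].

**Setup 2.** Let $\kappa\ge2$. The pairs $(X_1,S_1),\dots,(X_\kappa,S_\kappa)$ and $Y$ are mutually independent, and $I(X_i;S_i)>0$ for every $i$.

**Theorem 3.** The conclusions of Theorems 1 and 2 hold in Setup 2, with $\beta=\min_i\beta_i$.

*Proof:* All encoders use the same frequency, so their responses combine into a noisy version of $Z$ modulo $2\pi/\omega$. Appendices B–D treat both setups together. ∎

**Corollary 1 (Cost of distribution).** In Setup 2, suppose that the pairs $(X_i,S_i)$ are identically distributed. Let $L^*_{\rm c}(\Delta)$ be the least leakage when one encoder sees all public attributes. Then

$$\ln\frac1{L^*_{\rm c}(\Delta)}\sim\kappa\ln\frac1{L^*(\Delta)},\qquad \Delta\downarrow0 .$$

*Proof:* Put $\bar S=\sum_iS_i$. Gaussian regression gives the Markov chains $(X_i)_i-Z-(\bar S,Y)$ and $Z-\bar S-(S,Y)$.

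By the first chain, an encoder that sees only $Z^n$ can simulate any central encoder while preserving the law of $(M,Z^n,\bar S^n,Y^n)$. The leakage about $\bar S^n$ is at most that about $S^n$. By the second chain, the two leakages are equal for an encoder that sees only $Z^n$.

The central problem is therefore Setup 1 for $(Z,\bar S,Y)$. It has variance $\kappa\sigma_1^2$ and the same $\varrho_1$ and $J$. So (2) holds for it with $\kappa\beta_1$ in place of $\beta_1$. ∎

## V. Concluding Remarks

For the Gaussian sources considered here, thresholding the sum changes the least leakage from linear in the gain to exponentially small in its reciprocal. The sharp constant is established for $L\to0$ with unlimited communication. At a fixed finite rate we have determined only the order for the threshold, and the constant is open. Correlated DBs are also open, since our single-letter reduction uses their independence.

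## Appendix A: Preliminary Lemmas

A *test channel* is a finite-valued $U=(U_i)_i$ whose components are drawn independently from channels $P_{U_i|X_i}$. In both setups, $U-Z-Y$ is a Markov chain. Define

$$R_i(U)=I(X_i;U_i|Y),\qquad L(U)=I(S;U|Y)=\sum_iI(S_i;U_i|Y),$$

$$G(U)=\mathbb E\big(\mathbb E[F|U,Y]-\mathbb E[F|Y]\big)^2 .$$

Applying the test channel to each record achieves rate $\max_i\ln|\mathcal U_i|$, leakage $L(U)$, and gain $G(U)$. The following standard argument gives the reverse direction.

**Lemma 1.** For every scheme there are a random variable $Q$ and test channels $U^q$ such that

$$\mathbb E R_i(U^Q)\le\tfrac1n\ln|\mathcal M_i|,\qquad \mathbb EL(U^Q)\le\tfrac1nI(S^n;M|Y^n),$$

and the distortion is at least $D_0-\mathbb EG(U^Q)$.

*Proof:* Let $T$ be independent and uniform on $[1:n]$. Put $Q=(T,Y^{n\setminus T})$ and $U_i=M_i$. Given $Q$, record $T$ has the source law. The remaining inputs of the encoders are then independent of this record and independent across $i$. Hence $U$ is a test channel for record $T$.

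The records are conditionally independent given $Y^n$, so

$$I(S^n;M|Y^n)\ge\sum_tI(S_t;M|Y^n),\qquad \ln|\mathcal M_i|\ge\sum_tI(X_{i,t};M_i|Y^n).$$

Finally, the best estimate of $F_t$ is $\mathbb E[F_t|M,Y^n]$. ∎

For the rest of this appendix, fix one DB and omit its index. Let $V=\mathbb E[X|S,Y]$, which has variance $\varrho\sigma^2$ with $0<\varrho<1$.

**Lemma 2.** We have

$$I(Y;U)+I(S;U|Y)=I(V;U)\le C\,I(S;U|Y),\qquad I(X;U)\le C\,I(X;U|Y).$$

*Proof:* The equality follows from $U-X-V-(S,Y)$. The squared correlation $\gamma$ of $V$ and $Y$ is less than one because $I(X;S|Y)>0$. The conditional entropy power inequality [16] and convexity give

$$e^{-2I(Y;U)}\ge\gamma e^{-2I(V;U)}+1-\gamma\ge e^{-2\gamma I(V;U)}.$$

Hence $I(S;U|Y)\ge(1-\gamma)I(V;U)$. The same argument with $X$ in place of $V$ gives the last claim. ∎

Put $\alpha=\operatorname{arcosh}(1/\varrho)$ and $\tau^2=\sigma^2\tanh\alpha$. The constant $\beta_i$ of this DB then equals $\alpha\tau^2/2$. Let $(\psi_j)_{j\ge0}$ be the real orthonormal Hermite basis of $L^2(\mathbb R)$ that satisfies

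$$\mathsf H\psi_j=(2j+1)\psi_j,\qquad \mathsf H=-\tau^2\frac{d^2}{dx^2}+\frac{x^2}{\tau^2}.$$

Write $\mathsf Th=\mathbb E[h(X)|V]$ and $\|\mathsf Th\|^2=\mathbb E|\mathsf Th|^2$.

**Lemma 3.**

(a) There is $c_0>0$ such that $\|\mathsf Th\|^2=c_0\sum_je^{-\alpha j}|\int h\psi_j|^2$ for $h\in L^2(\mathbb R)$. For bounded $h$, we have $|\int h\psi_j|\le Ce^{\alpha j/2}\|\mathsf Th\|$.

(b) For a fixed Schwartz function $g$ and every integer $m\ge0$,

$$|2j+1-\tau^2\xi^2|^m\,\Big|\int g(x)e^{\mathrm i\xi x}\psi_j(x)\,dx\Big|\le C_m(1+|\xi|)^m .$$

(c) $\|\psi_j\|_1+\|\psi_j\|_\infty\le C\sqrt{j+1}$.

*Proof:* (a) Two copies of $X$ that are conditionally independent given $V$ have a bivariate normal density $p_2$, with variances $\sigma^2$ and correlation $\varrho$. Mehler's formula states that $\sum_je^{-\alpha j}\psi_j(x)\psi_j(x')$ is a positive multiple of

$$\exp\Big(-\frac{\coth\alpha}{2\tau^2}\Big(x^2+x'^2-\frac{2xx'}{\cosh\alpha}\Big)\Big).$$

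Since $1/\cosh\alpha=\varrho$ and $\tau^2\tanh\alpha=\sigma^2(1-\varrho^2)$, this is a multiple of $p_2$. Therefore

$$\mathbb E[\mathsf Th\,\mathsf T\psi_j]=\iint p_2(x,x')h(x)\psi_j(x')\,dx\,dx'=c_0e^{-\alpha j}\int h\psi_j$$

for $h$ bounded or in $L^2$. Expansion in the basis gives the first claim. The second follows from Cauchy–Schwarz and $\|\mathsf T\psi_j\|^2=c_0e^{-\alpha j}$.

(b) We have $(\mathsf H-\tau^2\xi^2)(e^{\mathrm i\xi x}g)=e^{\mathrm i\xi x}(\mathsf Hg-2\mathrm i\tau^2\xi g')$. Apply this $m$ times and take the inner product with $\psi_j$.

(c) The eigenvalue equation bounds $\|x\psi_j\|_2$ and $\|\psi_j'\|_2$ by $C\sqrt{j+1}$. Both bounds then follow from Cauchy–Schwarz. ∎

## Appendix B: Achievability of (1)

Fix $\epsilon\in(0,1)$, an integer $N\ge2$, and a smooth compactly supported function $w$ with $0\le w\le1$. Let $\omega\to\infty$.

*Coding Scheme:* For $0<|m|<N$, expand $w(x)e^{\mathrm im\omega x}$ in the Hermite basis of DB $i$. Delete the terms with $2j+1\le(1-\epsilon)\tau_i^2\omega^2$, and call the result $g_{i,m}$. There are $O(\omega^2)$ deleted coefficients, and each is $O(\omega^{-\infty})$ by Lemma 3(b). Parts (c) and (a) of that lemma give

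$$\|g_{i,m}-we^{\mathrm im\omega x}\|_\infty=O(\omega^{-\infty}),\qquad \|\mathsf Tg_{i,m}\|^2\le Ce^{-(1-\epsilon)\beta_i\omega^2}.\tag{4}$$

The deletion improves the exponent: a pure wave has $\|\mathsf Te^{\mathrm i\omega x}\|^2=e^{-(1-\varrho_i)\sigma_i^2\omega^2}$, and $(1-\varrho_i)\sigma_i^2<\beta_i$.

Let $c_m=(1-\epsilon)(1-|m|/N)$. For $u\in\mathbb Z_{2N}$, define

$$P_{U_i|X_i}(u|x)=\frac1{2N}\Big[1+\sum_{0<|m|<N}c_m\,g_{i,m}(x)\,e^{-\mathrm i\pi mu/N}\Big].$$

These numbers are real because $g_{i,-m}=\overline{g_{i,m}}$, and they sum to one. By (4) and the nonnegativity of the Fejér kernel, the bracket is at least $\epsilon-o(1)$, uniformly in $x$. So this is a channel for large $\omega$. It satisfies

$$\mathbb E[e^{\mathrm i\pi mU_i/N}|X_i]=c_m\,g_{i,m}(X_i),\qquad 0<|m|<N.\tag{5}$$

*Analysis of Leakage Rate:* We have

$$L(U)\overset{\rm(a)}\le\sum_iI(V_i;U_i)\overset{\rm(b)}\le\sum_{i,m}c_m^2\|\mathsf Tg_{i,m}\|^2\overset{\rm(c)}\le Ce^{-(1-\epsilon)\beta\omega^2}.\tag{6}$$

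Here (a) is Lemma 2, (b) bounds $I(V_i;U_i)$ by the mean $\chi^2$-divergence of $P_{U_i|V_i}$ from the uniform law, and (c) is (4).

*Analysis of Distortion:* Fix $y$. Put $\bar F=\mathbb E[F|Y=y]$ and $d_y(u)=\mathbb E[F|U=u,Y=y]-\bar F$, and define

$$\Gamma_m=\mathbb E\big[d_y(U)\,e^{\mathrm i\pi m\sum_iU_i/N}\,\big|\,Y=y\big].$$

Bessel's inequality on $\mathbb Z_{2N}^\kappa$ gives

$$\sum_{0<|m|<N}|\Gamma_m|^2\le(2N)^\kappa\sum_uP(u|y)^2d_y(u)^2=(1+o(1))\,\mathbb E[d_y(U)^2|Y=y].\tag{7}$$

The last step holds because $P(u|y)\to(2N)^{-\kappa}$, by (4) and the Riemann–Lebesgue lemma.

Let $p_w(\cdot|y)$ be the convolution of the $\kappa$ functions $w\,p_{X_i|Y}(\cdot|y)$. It is smooth and compactly supported. By (4) and (5),

$$\Gamma_m=c_m^\kappa\int\big(f_r(z+y-\theta)-\bar F\big)\,p_w(z|y)\,e^{\mathrm im\omega z}\,dz+O(\omega^{-\infty}).$$

The $(r+1)$-st distributional derivative of the function multiplying the exponential is a point mass of weight $p_w(\theta-y|y)$ plus an integrable function. Hence

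$$|m\omega|^{r+1}|\Gamma_m|\to c_m^\kappa\,p_w(\theta-y|y).$$

By (7) and Fatou's lemma,

$$\liminf_{\omega\to\infty}\omega^{2r+2}G(U)\ge2\sum_{m=1}^{N-1}\frac{c_m^{2\kappa}}{m^{2r+2}}\;\mathbb E\big[p_w(\theta-Y|Y)^2\big].\tag{8}$$

Choose $\omega$ so that the right side of (6) equals $L$. Then $\omega^2\sim\ln(1/L)/((1-\epsilon)\beta)$. Letting $w\uparrow1$, $\epsilon\downarrow0$, and $N\to\infty$ in (8) proves the lower bound in (1). It also proves the statement about finite alphabets. ∎

## Appendix C: Converse for (1)

Fix $\epsilon\in(0,1)$ and put $\omega'=(1-\epsilon)\omega$. We first show that, uniformly over test channels,

$$L(U)\le e^{-(1+\epsilon)\beta\omega^2}\quad\Longrightarrow\quad G(U)\le\frac{2\zeta(2r+2)J+o(1)}{\omega'^{\,2r+2}}.\tag{9}$$

Assume the hypothesis of (9). Let $\nu_u=P_{Z|U=u}$ and $\mu_u=\nu_u-P_Z$.

### A. Low Frequencies of the Posterior

**Lemma 4.** $\sup_{|\xi|\le\omega}\mathbb E|\hat\mu_U(\xi)|=O(\omega^{-\infty})$.

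*Proof:* Let $\phi_i$ and $\phi_{i,u}$ be the characteristic functions of $X_i$ and of $X_i$ given $U_i=u$. Put $\omega_i=\omega\sqrt{\beta/\beta_i}$, and fix $|\xi|\le\omega_i$. For suitable numbers $\varsigma(u)$ of modulus one,

$$\mathbb E|\phi_{i,U_i}(\xi)-\phi_i(\xi)|=\int h(x)\,p_{X_i}(x)e^{\mathrm i\xi x}\,dx,\qquad h(x)=\mathbb E[\varsigma(U_i)|X_i=x]-\mathbb E\varsigma(U_i).$$

We have $|h|\le2$. Pinsker's inequality and Lemma 2 give

$$\|\mathsf Th\|^2\le2I(V_i;U_i)\le Ce^{-(1+\epsilon)\beta_i\omega_i^2}.$$

Let $a_j=\int h\psi_j$ and $a_j'=\int p_{X_i}e^{\mathrm i\xi x}\psi_j$. By Lemma 3(b) and (c), the Hermite series of $p_{X_i}e^{\mathrm i\xi x}$ converges in $L^1$. So the integral above equals $\sum_ja_ja_j'$. We split this sum in two.

- If $2j+1\le(1+\epsilon/2)\tau_i^2\omega_i^2$, then $|a_j'|\le C$, and $|a_j|\le Ce^{-\epsilon\beta_i\omega_i^2/4}$ by Lemma 3(a).
- Otherwise, $2j+1-\tau_i^2\xi^2\ge c(2j+1)$ and $1+|\xi|\le C\sqrt{2j+1}$. Lemma 3(b) gives $|a_j'|\le C_m(2j+1)^{-m/2}$ for every $m$, and Lemma 3(c) gives $|a_j|\le C\sqrt{j+1}$.

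Both parts are $O(\omega^{-\infty})$. Thus $\mathbb E|\phi_{i,U_i}(\xi)-\phi_i(\xi)|=O(\omega^{-\infty})$ uniformly for $|\xi|\le\omega_i$, which settles Setup 1.

In Setup 2, $\hat\mu_U=\prod_i\phi_{i,U_i}-\prod_i\phi_i$. For $|\xi|\le\min_i\omega_i$, its modulus is at most $\sum_i|\phi_{i,U_i}-\phi_i|$. For the remaining $|\xi|\le\omega$, choose $i$ with $\beta_i=\beta$. Then $|\hat\mu_U|\le|\phi_{i,U_i}-\phi_i|+2|\phi_i|$, and $|\phi_i(\xi)|\le e^{-c\omega^2}$. ∎

### B. A Band-Limited Majorant

Let $W(\xi)=\xi^{-2r-2}$. The next lemma is a Fourier form of the known majorants of odd powers of $|x|$ [14], [15].

**Lemma 5.** There is an integrable function $E\ge0$ with $\int E=2\zeta(2r+2)$ and $\hat E(\xi)=-W(\xi)$ for $|\xi|\ge1$.

*Proof:* For $m\ge1$, the function $W(|\xi|+m)$ is even and integrable, and it is convex and decreasing on $[0,\infty)$. By Pólya's criterion [17, Ch. XV], it is the Fourier transform of an integrable $q_m\ge0$. Set

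$$E(x)=(2-2\cos x)\sum_{m\ge1}m\,q_m(x).$$

Monotone convergence and summation by parts give

$$\int E=2\sum_mm\big(W(m)-W(m+1)\big)=2\sum_mW(m).$$

For $\xi\ge1$, two summations by parts give

$$\hat E(\xi)=-\sum_mm\big[W(\xi+m+1)-2W(\xi+m)+W(\xi+m-1)\big]=-W(\xi).$$

Since $\hat E$ is even, the lemma follows. ∎

### C. Analysis of Distortion

*Step 1: Truncation.* Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Let $B=A\sqrt{\ln\omega}$ and $\tilde F=F\chi(Z/B)\chi(Y/B)$. For a sufficiently large fixed $A$, Gaussian tail bounds give $\mathbb E(F-\tilde F)^2=o(\omega^{-2r-2})$. As a function of the target, $\sqrt G$ is a seminorm bounded by the $L^2$ norm. It therefore suffices to prove (9) for the gain $\tilde G$ of $\tilde F$.

Call an $\omega$-dependent smooth function on $\mathbb R^2$ *tame* if it is supported in $[-2B,2B]^2$ and its derivatives of each order $m\ge0$ are bounded by $C_m\omega^K$, with $K$ independent of $m$. On this square, the exponential of a fixed quadratic is at most a fixed power of $\omega$. Hence

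$$b(z,y)=\chi(z/B)\chi(y/B)\,\frac{p_{Y|Z}(y|z)}{\sqrt{p_Y(y)}}$$

is tame.

*Step 2: The gain as an integral over pairs.* Define

$$N_u(y)=\int f_r(z+y-\theta)\,b(z,y)\,\nu_u(dz),\qquad \ell_u(y)=\frac{p_{Y|U}(y|u)}{p_Y(y)} .$$

By $U-Z-Y$, we have $\mathbb E[\tilde F|U=u,Y=y]=N_u/(\ell_u\sqrt{p_Y})$. Thus

$$\tilde G=\mathbb E\int \frac{N_U^2}{\ell_U}\,dy-\int(\mathbb EN_U)^2\,dy .$$

Both $N_u/(\ell_u\sqrt{p_Y})$ and $N_u/\sqrt{p_Y}$ are bounded by $\omega^C$, so

$$|N_u^2/\ell_u-N_u^2|\le\omega^C\,|p_{Y|U}(y|u)-p_Y(y)|.$$

By Lemma 2, $I(Y;U)\le CL(U)$ in Setup 1, and $I(Y;U)=0$ in Setup 2. By Pinsker's inequality, replacing $\ell_U$ by one therefore costs $O(\omega^{-\infty})$.

For a kernel $g$, write $\langle g\rangle=\mathbb E\iint g(z,z')\,\mu_U(dz)\,\mu_U(dz')$. We have shown that $\tilde G=\langle k\rangle+O(\omega^{-\infty})$, where

$$k(z,z')=\int f_r(z+y-\theta)f_r(z'+y-\theta)\,b(z,y)\,b(z',y)\,dy .$$

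We need two properties of $\langle\cdot\rangle$. First, since $\mathbb E\nu_U=P_Z$ and $\nu_U\ge0$, every bounded $g\ge0$ satisfies

$$\langle g\rangle\ge-\iint g(z,z')\,p_Z(z)\,p_Z(z')\,dz\,dz'.\tag{10}$$

Second, every tame $g$ satisfies

$$\sup_{|\xi|\le\omega'}\big|\langle g\,e^{\mathrm i\xi(z-z')}\rangle\big|=O(\omega^{-\infty}).\tag{11}$$

To prove (11), write $g=\int\check g(\eta)e^{\mathrm i(\eta_1z+\eta_2z')}d\eta$, where $|\check g(\eta)|\le C_m\omega^{K+1}(1+|\eta|)^{-m}$ for every $m$. The bracket in (11) equals

$$\int\check g(\eta)\,\mathbb E\big[\hat\mu_U(\eta_1+\xi)\,\hat\mu_U(\eta_2-\xi)\big]\,d\eta .$$

We have $|\hat\mu_U|\le2$. Use Lemma 4 on $|\eta|\le\epsilon\omega$ and the decay of $\check g$ elsewhere.

*Step 3: The singularity of the kernel.* Let

$$\Phi(z,z',y)=\frac{(z+y-\theta)^r(z'+y-\theta)^r}{r!^2}\,b(z,y)\,b(z',y).$$

Then $k$ is the integral of $\Phi$ over $y>\max\{\theta-z,\theta-z'\}$. So $k$ equals the tame function

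$$k_0=\frac12\int_{\theta-z}^\infty\Phi\,dy+\frac12\int_{\theta-z'}^\infty\Phi\,dy$$

minus half the integral of $\Phi$ over the interval between $\theta-z$ and $\theta-z'$. Parametrize this interval by $y_a=\theta-az-(1-a)z'$ with $a\in[0,1]$. This gives

$$k=k_0+v(z-z')\,k_1,\qquad v(x)=\frac{(-1)^{r+1}|x|^{2r+1}}{2\,(2r+1)!},\qquad k_1=\int_0^1b(z,y_a)\,b(z',y_a)\,\lambda(da).$$

Here $\lambda$ is the probability measure with density $(2r+1)!\,a^r(1-a)^r/r!^2$. The function $k_1$ is tame and nonnegative. Since $(-1)^{r+1}v^{(2r+2)}$ is the unit point mass at zero, $\hat v=W$ away from the origin.

*Step 4: Positivity.* Put $E_\omega(x)=\omega'^{\,-2r-1}E(\omega'x)$, so that $\hat E_\omega=-W$ on $|\xi|\ge\omega'$. This transform is integrable, so $E_\omega$ may be taken bounded and continuous.

Let $v_0$ be the convolution of $v$ with the Schwartz function whose transform is $\chi$. Its derivatives are bounded by $C_m(1+|x|)^{2r+1}$, so $v_0(z-z')k_1$ is tame. The function $v-v_0+E_\omega$ has transform $(1-\chi)W+\hat E_\omega$. For large $\omega$, this is bounded by $C$ and supported in $[-\omega',\omega']$. Fourier inversion and (11) now give

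$$\big\langle k+E_\omega(z-z')\,k_1\big\rangle=O(\omega^{-\infty}).$$

Consequently, up to additive terms $O(\omega^{-\infty})$,

$$\tilde G\overset{\rm(a)}\le\iint E_\omega(z-z')\,k_1(z,z')\,p_Z(z)\,p_Z(z')\,dz\,dz'\overset{\rm(b)}\le\int E_\omega(x)\,\mathcal J(x)\,dx,$$

where

$$\mathcal J(x)=\int_0^1\mathbb E\big[p_{Z|Y}(\theta-Y+(1-a)x\,|\,Y)\;p_{Z|Y}(\theta-Y-ax\,|\,Y)\big]\,\lambda(da).$$

Here (a) is (10). For (b), we use

$$b(z,y)\,b(z',y)\,p_Z(z)\,p_Z(z')\le p_Y(y)\,p_{Z|Y}(z|y)\,p_{Z|Y}(z'|y)$$

and the substitution $(z,z')\mapsto(z-z',y_a)$, whose Jacobian has modulus one.

The function $\mathcal J$ is bounded and continuous, and $\mathcal J(0)=J$. By Lemma 5 and dominated convergence, $\omega'^{\,2r+2}\int E_\omega\mathcal J\to2\zeta(2r+2)J$. This proves (9).

### D. Block Codes

For small $L$, define $\omega$ by $e^{-(1+\epsilon)\beta\omega^2}=L\ln^{r+2}(1/L)$. Apply Lemma 1 to a scheme with $\delta\le L$. By Markov's inequality, $U^Q$ violates the hypothesis of (9) with probability at most $2/\ln^{r+2}(1/L)$. Since $G\le D_0$ always,

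$$\Delta(\infty,L)\le\frac{2\zeta(2r+2)J+o(1)}{((1-\epsilon)\omega)^{2r+2}}+\frac{2D_0}{\ln^{r+2}(1/L)} .$$

Here $\omega^2\sim\ln(1/L)/((1+\epsilon)\beta)$. Letting $L\downarrow0$ and then $\epsilon\downarrow0$ completes the proof of (1). ∎

## Appendix D: Proof of (3)

Throughout this appendix, $r=0$.

*Achievability:* Appendix B with $N=2$ gives $\Delta(\ln4,L)\ge c/\ln(1/L)$ for small $L$. By monotonicity, $\Delta(\ln4,L)\ge c/\ln(2+1/L)$ for all $L>0$. Use this scheme on a fraction $p=\bar R/\ln4$ of the records and send nothing about the rest. Then $\Delta(R,L)\ge p\,\Delta(\ln4,L/p)$, which gives the lower bound.

*Converse:* We show that every test channel satisfies, for all $\omega\ge1$,

$$G(U)\le\frac C{\omega^2}\sum_iR_i(U)+Ce^{C\omega^2}L(U).\tag{12}$$

Let $p_y$ and $p_{u,y}$ be the densities of $Z$ given $Y=y$ and given $(U,Y)=(u,y)$. Put

$$H_{u,y}(x)=\int_x^\infty(p_{u,y}-p_y),\qquad \Lambda(u,y)=\int_{-\omega}^{\omega}\frac{|\hat p_{u,y}(\xi)-\hat p_y(\xi)|}{|\xi|}\,d\xi .$$

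Then $G(U)=\mathbb E[H_{U,Y}(\theta-Y)^2]$.

*Analysis of Low Frequencies:* This step follows [10]. The regression of $S_i$ on $(X_i,Y)$ has a nonzero coefficient on $X_i$. Hence some linear function $\tilde Z$ of $(S,Y)$ equals $Z$ plus Gaussian noise independent of $(Z,Y,U)$. Let

$$d(u,y)=D(P_{\tilde Z|u,y}\,\|\,P_{\tilde Z|y}),\qquad\text{so that}\qquad \mathbb E\,d(U,Y)\le L(U).$$

Talagrand's inequality [18] bounds the Wasserstein distance from a law $P$ to a Gaussian law $P'$ of variance $s^2$ by $\sqrt{2s^2D(P\|P')}$. The two conditional characteristic functions of $\tilde Z$ therefore differ by at most $C|\xi|\sqrt{d(u,y)}$. Dividing by the characteristic function of the noise gives

$$\mathbb E\Lambda^2\le Ce^{C\omega^2}L(U).\tag{13}$$

Esseen's inequality [17, Ch. XVI], [10, Lemma 3] gives

$$\|H_{u,y}\|_\infty\le\frac\Lambda\pi+\frac{24\|p_y\|_\infty}{\pi\omega}\le\Lambda+\frac C\omega .\tag{14}$$

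*Analysis of High Frequencies:* Fix a real Schwartz function $K$ with $\hat K(0)=1$, $|\hat K|\le1$, and $\hat K$ supported in $[-1,1]$. Let $K_\omega(x)=\omega K(\omega x)$. Then $|H_{u,y}*K_\omega|\le\Lambda$. A unit step differs from its convolution with $K_\omega$ by at most $C/(1+\omega^2x^2)$. With

$$\rho(z,y)=\frac1{1+\omega^2(z+y-\theta)^2},$$

it follows from Cauchy–Schwarz that

$$|H_{u,y}(\theta-y)|\le\Lambda+C\int\rho\,|p_{u,y}-p_y|\,dz\le\Lambda+C\sqrt{\Theta\Sigma},$$

where

$$\Theta=\int\rho\,\big(\sqrt{p_{u,y}}-\sqrt{p_y}\big)^2dz\le\Sigma=\int\rho\,(p_{u,y}+p_y)\,dz .$$

Integration by parts and (14) give

$$\Sigma\le2\int\rho\,p_y\,dz+2\|H_{u,y}\|_\infty\le\frac C\omega+2\Lambda .$$

If $\Lambda\le1/\omega$, then $\Theta\Sigma\le C\Theta/\omega$. Otherwise $\Theta\Sigma\le\Sigma^2\le C\Lambda^2$. Hence

$$G(U)\le C\,\mathbb E\Lambda^2+\frac C\omega\,\mathbb E\Theta.\tag{15}$$

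Moreover,

$$\begin{aligned}
\mathbb E\Theta&\overset{\rm(a)}=\mathbb E\Big[\rho(Z,Y)\sum_u\big(\sqrt{P(u|Z)}-\sqrt{P(u|Y)}\big)^2\Big]\\
&\overset{\rm(b)}\le2\,\mathbb E\Big[\rho(Z,Y)\big(D(P_{U|Z}\|P_U)+D(P_{U|Y}\|P_U)\big)\Big]\\
&\overset{\rm(c)}\le\frac C\omega\big(I(Z;U)+I(Y;U)\big)\overset{\rm(d)}\le\frac C\omega\sum_iR_i(U).
\end{aligned}$$

Here (a) is Bayes' rule with $U-Z-Y$. Step (b) uses the triangle inequality and $\sum_u(\sqrt{P(u)}-\sqrt{P'(u)})^2\le D(P\|P')$. Step (c) holds because $\mathbb E[\rho|Z]$ and $\mathbb E[\rho|Y]$ are at most $C/\omega$, the conditional densities being bounded. Step (d) follows from data processing and Lemma 2. Together with (13) and (15), this proves (12).

*Completion:* Data processing gives $L(U)\le\sum_iR_i(U)$. Averaging (12) by Lemma 1 therefore yields a constant $C_1$ such that

$$\Delta(R,L)\le C_1R\,\omega^{-2}+C_1e^{C_1\omega^2}\min\{L,R\}\qquad\text{for all }\omega\ge1 .$$

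Suppose first that $R\le1$. If $R/L\le e^{2C_1}$, take $\omega=1$. Otherwise take $\omega^2=\ln(R/L)/(2C_1)$, which makes the second term $C_1\sqrt{RL}\le CR/\ln(R/L)$. Both cases give the upper bound in (3).

For $R>1$, the upper bound follows from (1) and $\Delta(R,L)\le\Delta(\infty,L)\le1/4$. ∎
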